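# Exact Dependence Thresholds for U-Statistics under Near-Epoch Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much serial dependence an order-$k$ $U$-statistic can tolerate when the data are possibly non-stationary and near-epoch dependent on independent innovations. Let $\rho_m$ be the effective approximation rate. Asymptotic linearity holds if $\sqrt m\,\rho_m\to0$, root-$n$ consistency if $\sum_m\rho_m/\sqrt m<\infty$, and asymptotic normality if $\sum_{m=N}^{N^2}\rho_m/\sqrt m\to0$. Each condition is shown to be exact. The existing order-$k$ theory for this setting requires $\rho_m=O(m^{-\eta})$ with $\eta>1$. For a class of discontinuous kernels that includes all rank kernels, $\rho_m$ can be taken to be the approximation rate of the data itself. The decay exponent needed for Kendall's tau and Spearman's rho thus falls from $2$ to the optimal value $1/2$. The empirical-projection HAC estimator is shown to be consistent under the summability condition.

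## 1 Introduction

Inequality indices, L-moments and rank correlations are built from $U$-statistics, and they are routinely computed from dependent data. Inference on them rests on three properties: (a) asymptotic linearity, (b) root-$n$ consistency and (c) asymptotic normality. Tsyawo (2026, Theorem 3′) proves all three for kernels of any order and for series that are near-epoch dependent (NED) on an i.i.d. base. The rate condition there is $\rho_m=O(m^{-\eta})$ with $\eta>1$, where $\rho_m$ is the $L_2$ error caused in the kernel by keeping only $m+1$ innovations per observation. For a discontinuous kernel, this error is much larger than the corresponding error $\nu_m$ in the data.

The results below give the weakest rate condition for each property. When $\nu_m=O(m^{-\zeta})$, the requirements compare as follows. None of the exponents in the last column can be lowered.

| Kernel | Tsyawo (2026) | This paper |
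|---|---|---|
| Lipschitz | $\zeta>1$ | $\zeta>1/2$ |
| Kendall, Spearman and other rank kernels | $\zeta>2$, bounded conditional densities | $\zeta>1/2$, bounded marginal densities |
| Bounded, with the Denker–Keller variation condition only | not covered | $\zeta>3/4$ |

Two devices produce the gain. First, each tuple is approximated through dyadic windows up to the scale at which its own dates collide. Second, the approximation error is averaged over a box of tuples before its norm is taken. A rank kernel jumps when two observations cross, but the proportion of crossings in a box of side $m$ is only of order $\nu_m$ in the relevant range of rates. This is proved with a multiscale moment inequality (Lemma S.1).

For order $2$ and stationary data, the main earlier results are those of Denker and Keller (1986), Borovkova et al. (2001) and Dehling et al. (2017). Fischer (2017) treats general order. These papers allow an absolutely regular base, which the present paper does not, but they need much faster decay; the condition of Borovkova et al. requires $\zeta>7$. For an i.i.d. base and order $2$, Giraudo (2019) telescopes the statistic over window widths, an idea also used here, and assumes that the increments are summable with weight $m^2$. Jirak and Wu (2026) obtain Berry–Esseen bounds for order-$2$ Lipschitz kernels under stronger dependence and moment conditions.

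Hsing and Wu (2004) prove an order-$2$ central limit theorem for stationary causal processes with summable $\rho_m$. Their underlying projective criterion is weaker, and it reaches the short-memory boundary for linear processes when the convolved kernel is Lipschitz. The exponent $1/2$ is therefore not new in that special case. Nor is it new for partial sums; see de Jong (1997), Maxwell and Woodroofe (2000) and Peligrad and Utev (2005).

There are three contributions. The first is a finite-sample bound on the Hoeffding remainder, valid for every order and without stationarity, in which the discontinuity of a rank kernel does not change the critical rate. The second is an exact rate condition for each of (a), (b) and (c), with counterexamples for every rate that violates it. The third is HAC consistency under weaker dependence and for more bandwidths.

Section 2 gives the order-$2$ theory and its sharpness, and Section 3 treats general order. Section 4 covers feasible inference, and Section 5 concludes. All proofs are in the supplementary material.

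**Notation.** Write $[n]:=\{1,\ldots,n\}$. The set $\mathcal I_n$ consists of the $\mathcal P(n,k)$ ordered $k$-tuples of distinct elements of $[n]$, and $W_{\mathbf i}:=(W_{i_1},\ldots,W_{i_k})$. A star, as in $W^*_{\mathbf i}$, means that the $a$-th entry is taken from the $a$-th of $k$ independent copies of the whole process. The Euclidean norm is $|\cdot|$, the $L_p$ norm is $\|\cdot\|_p$, and $\mathbb V$ is variance. Constants $C$ do not depend on $n$, on dates or on dyadic levels.

## 2 Order-2 Theory

### 2.1 Near-epoch dependence

Let $I(i,m):=[i-\lfloor m/2\rfloor,\,i+\lceil m/2\rceil]$.

**Assumption 1 (Near-epoch dependence).** *There are independent innovations $\mathcal E_t$ and measurable maps $\Psi_i$ with $W_i=\Psi_i((\mathcal E_t)_{t\in\mathbb Z})\in\mathbb R^d$. For a sequence $\nu_m\downarrow0$, the variables $W_i^{(m)}:=\mathbb E[W_i\mid\mathcal E_t,\,t\in I(i,m)]$ satisfy $\|W_i-W_i^{(m)}\|_2\le\nu_m$ for all $i,m\ge1$.*

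Let $\varphi$ be a symmetric measurable kernel. Its local oscillation is
$$
\omega(w;\epsilon):=\sup\big\{|\varphi(u)-\varphi(v)|:\ \max_a|u_a-w_a|<\epsilon,\ \max_a|v_a-w_a|<\epsilon\big\}.
$$
This function is lower semicontinuous in $(w,\epsilon)$, hence measurable.

**Assumption 2 (Order-2 kernel).** *For some $L<\infty$, one of the following holds for all pairs $\mathbf i$ of distinct dates.*

*(i) Perturbation branch. For a sequence $\rho_m\downarrow0$, one has $\|\varphi(W_{\mathbf i})\|_2\le L$ and $\|\varphi(W_{\mathbf i})-\varphi(W^{(m)}_{\mathbf i})\|_2\le L\rho_m$. The same bounds hold for starred tuples.*

*(ii) Conditional-variation branch. $|\varphi|\le L$, and $\mathbb E\,\omega(x,W_{i_2};\epsilon)\le L\epsilon$ for all $x\in\mathbb R^d$ and $\epsilon>0$. Here $\rho_m:=\nu_m$.*

*(iii) Variation branch. $|\varphi|\le L$, and $\mathbb E\,\omega(W^*_{\mathbf i};\epsilon)\le L\epsilon$ for all $\epsilon>0$. Here $\rho_m:=\nu_m^{2/3}$.*

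Branch (i) allows unbounded kernels and covers both perturbation conditions of Tsyawo (2026), with the same rate $\rho_m$. Branch (iii) is the condition of Denker and Keller (1986). Branches (ii) and (iii) involve only the marginal laws of the $W_i$.

The three rate conditions are
$$
(\mathrm R_a)\ \ \sqrt m\,\rho_m\to0,\qquad
(\mathrm R_b)\ \ \sum_{m\ge1}\frac{\rho_m}{\sqrt m}<\infty,\qquad
(\mathrm R_c)\ \ \lim_{N\to\infty}\sum_{m=N}^{N^2}\frac{\rho_m}{\sqrt m}=0 .
$$
They satisfy $(\mathrm R_b)\Rightarrow(\mathrm R_c)\Rightarrow(\mathrm R_a)$. The rates $(\sqrt m\log m\log\log m)^{-1}$ and $(\sqrt m\log m)^{-1}$ show that both implications are strict.

Set $\gamma=1$ in branch (i). Fix any $\gamma\in(1/2,1)$ in branch (ii), and any $\gamma\in(1/2,2/3)$ in branch (iii). Define
$$
\bar\rho_n:=n^{-\gamma}\Big(1+\sum_{m=1}^nm^{\gamma-1}\rho_m\Big).
$$
Since $\gamma>1/2$, condition $(\mathrm R_a)$ implies $\bar\rho_n=o(n^{-1/2})$.

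### 2.2 Limit theory

Let $U_{n,2}$ and $\theta_n$ be the averages of $\varphi(W_{\mathbf i})$ and $\theta_{\mathbf i}:=\mathbb E\varphi(W^*_{\mathbf i})$ over distinct pairs in $[n]$. The first-order projection and its normalised variance are
$$
X_{n,i}:=\frac1{n-1}\sum_{i'\ne i}\big\{\mathbb E\varphi(x,W_{i'})\big|_{x=W_i}-\theta_{(i,i')}\big\},\qquad
\sigma_n^2:=\frac1n\mathbb V\Big[\sum_{i=1}^nX_{n,i}\Big].
$$

**Theorem 1 (Order-2 NED CLT).** *Under Assumptions 1 and 2, the remainder $R_n:=U_{n,2}-\theta_n-\frac2n\sum_iX_{n,i}$ satisfies $\mathbb E|R_n|\le C\bar\rho_n$. Moreover:*

*(a) Under $(\mathrm R_a)$, $R_n=o_p(n^{-1/2})$.*

*(b) Under $(\mathrm R_b)$, $U_{n,2}-\theta_n=O_p(n^{-1/2})$.*

*(c) Under $(\mathrm R_c)$, if $\liminf\sigma_n>0$ and $\sup_{n,i}\|X_{n,i}\|_r<\infty$ for some $r>2$, then $(2\sigma_n)^{-1}\sqrt n\,(U_{n,2}-\theta_n)\xrightarrow{d}\mathcal N(0,1)$.*

### 2.3 Sharpness

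Kendall's kernel is $\operatorname{sign}(x-x')\operatorname{sign}(y-y')$. It lies in branch (ii) when the marginal densities are bounded (Example 3.1). A bounded Lipschitz kernel lies in both (i) and (ii) with $\rho_m=\nu_m$.

**Theorem 2 (Necessity of the rate conditions).** *Let $\nu_m\downarrow0$ be any positive sequence, and put $\rho_m=\nu_m$. In each case below there are a kernel and a bounded stationary process, NED on an i.i.d. base with coefficients $O(\nu_m)$, with the stated behaviour.*

*(a) If $(\mathrm R_a)$ fails, $R_n$ is not $o_p(n^{-1/2})$.*

*(b) If $(\mathrm R_b)$ fails, $U_{n,2}-\theta_n$ is not $O_p(n^{-1/2})$.*

*(c) If $(\mathrm R_c)$ fails, $\inf_n\sigma_n>0$ but $(2\sigma_n)^{-1}\sqrt n\,(U_{n,2}-\theta_n)$ does not converge in law to $\mathcal N(0,1)$.*

*(d) If $\limsup m^{3/4}\nu_m=\infty$, $U_{n,2}-\theta_n$ is not $O_p(n^{-1/2})$ for a kernel in branch (iii).*

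*In (a)–(c) the kernel can be Kendall's, with uniform marginals. It can also be chosen bounded and Lipschitz.*

## 3 Order-$k$ Theory

Fix $k\ge2$ and a symmetric measurable kernel $\varphi$ of order $k$. Let $U_{n,k}$ and $\theta_n$ be the averages over $\mathcal I_n$ of $\varphi(W_{\mathbf i})$ and $\theta_{\mathbf i}:=\mathbb E\varphi(W^*_{\mathbf i})$. Put
$$
X_{n,i}:=\frac1{\mathcal P(n-1,k-1)}\sum_{\mathbf p:\,(i,\mathbf p)\in\mathcal I_n}\big\{\mathbb E\varphi(x,W^*_{\mathbf p})\big|_{x=W_i}-\theta_{(i,\mathbf p)}\big\},
$$
$$
R_n:=U_{n,k}-\theta_n-\frac kn\sum_{i=1}^nX_{n,i},\qquad \sigma_n^2:=\frac1n\mathbb V\Big[\sum_{i=1}^nX_{n,i}\Big].
$$

**Assumption 2′ (Order-$k$ kernel).** *Assumption 2 holds for $k$-tuples of distinct dates, with the bound in branch (ii) read as $\mathbb E\,\omega(x,W^*_{(i_2,\ldots,i_k)};\epsilon)\le L\epsilon$.*

The following is the main result.

**Theorem 1′ (Order-$k$ NED CLT).** *Under Assumptions 1 and 2′, for all $n\ge k$,*
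$$
\mathbb E|R_n|\le C\bar\rho_n.\tag{3.1}
$$

*(a) Under $(\mathrm R_a)$, $U_{n,k}-\theta_n=\frac kn\sum_iX_{n,i}+o_p(n^{-1/2})$.*

*(b) Under $(\mathrm R_b)$, $\sigma_n=O(1)$ and $U_{n,k}-\theta_n=O_p(n^{-1/2})$.*

*(c) Let $\liminf\sigma_n>0$. Suppose either that $(\mathrm R_c)$ holds and $\sup_{n,i}\|X_{n,i}\|_r<\infty$ for some $r>2$, or that $(\mathrm R_b)$ holds and $\{X_{n,i}^2\}$ is uniformly integrable. Then*
$$
(k\sigma_n)^{-1}\sqrt n\,(U_{n,k}-\theta_n)\xrightarrow{d}\mathcal N(0,1).
$$

By Jensen's inequality, either moment condition in (c) holds if it holds for the variables $\varphi(W^*_{\mathbf i})$. In the setting of Tsyawo (2026, Theorem 3′), where $\eta>1$, the bound (3.1) improves the remainder from $o_p(n^{-1/2})$ to $O_p(n^{-1})$. Part (c) also removes the need for a moment above two in that setting.

Theorem 2 carries over to every order. Indeed, the kernel $\binom k2^{-1}\sum_{a<b}\varphi(w_a,w_b)$ lies in the same branch as an order-$2$ kernel $\varphi$. For stationary data it has the same statistic and the same linear term.

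**Example 3.1 (Rank kernels).** Suppose that $\varphi$ depends only on the signs of the coordinate differences $w_{a,v}-w_{b,v}$. This covers Kendall's tau, Spearman's rho and Hoeffding's $D$. Then $\varphi$ is bounded, and $\omega(w;\epsilon)=0$ unless $|w_{a,v}-w_{b,v}|<2\epsilon$ for some $v$ and some $a\ne b$. In branch (ii), at least one of the arguments $a,b$ is random. That branch therefore holds whenever the coordinates of $W_i$ have densities bounded uniformly in $i$, and Theorem 1′ applies with $\rho_m=\nu_m$.

**Remark 3.1.** Example 3.1 cannot be derived from weak convergence of the empirical process. For $\nu_m=m^{-\zeta}$ with $1/2<\zeta<3/4$, the process built for Theorem 2(d) has a uniform marginal, yet its empirical distribution function at zero is not root-$n$ consistent.

## 4 Feasible Inference

The estimator is the one studied by Dehling et al. (2017) and Tsyawo (2026):
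$$
\hat X_{n,i}:=\frac{\sum_{\mathbf p:\,(i,\mathbf p)\in\mathcal I_n}\varphi(W_i,W_{\mathbf p})}{\mathcal P(n-1,k-1)}-U_{n,k},\qquad
\hat\sigma_n^2:=\frac1n\sum_{s,t=1}^n\kappa\Big(\frac{s-t}{h_n}\Big)\hat X_{n,s}\hat X_{n,t}.
$$

**Assumption 3 (HAC weights).** *$\kappa(x)=\int f(\xi)e^{\mathrm i\xi x}d\xi$ for a real, even, integrable $f$. In addition, $\kappa(0)=1$ and $\sum_{\ell\in\mathbb Z}|\kappa(\ell/h)|\le Ch$ for $h\ge1$.*

The Bartlett, Parzen and quadratic-spectral weights all qualify.

**Theorem 3 (Consistent estimation of $\sigma_n^2$).** *Let Assumptions 1, 2′ and 3 and $(\mathrm R_b)$ hold. Suppose that $\{X_{n,i}^2\}$ is uniformly integrable and that $\theta_{\mathbf i}=\theta$ for all $\mathbf i$. If $h_n\to\infty$ and $h_n\bar\rho_n\to0$, then $\hat\sigma_n^2-\sigma_n^2\xrightarrow{p}0$.*

Every diverging bandwidth $h_n=O(\sqrt n)$ is allowed. Tsyawo (2026, Theorem 5) also assumes a common centring, and requires $\eta>1$ and $h_n=o(\sqrt n)$. At that dependence rate, Theorem 3 allows every diverging $h_n=o(n)$.

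## 5 Conclusion

Under near-epoch dependence on independent innovations, asymptotic linearity, root-$n$ consistency and asymptotic normality have three distinct exact thresholds. The thresholds are the same for every order, and they are the same for Kendall's tau as for Lipschitz kernels. Under the Denker–Keller condition alone, the critical exponent for root-$n$ consistency is $3/4$. The exact boundary conditions in that branch, and the extension to a mixing base, are not settled here.

---

# Supplementary Material

Section S.1 builds the block machinery and proves (3.1). Section S.2 completes Theorem 1′, of which Theorem 1 is the case $k=2$. Sections S.3 and S.4 prove Theorems 2 and 3. Throughout, $X_i:=X_{n,i}$.

Three published inequalities are used.

- **Rosenthal (1970).** For independent non-negative $Y_u$ and $r\ge2$, $\|\sum Y_u\|_r\le C_r\{\sum\mathbb EY_u+(\sum\mathbb EY_u^r)^{1/r}\}$.
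- **Chen and Shao (2004, Theorem 2.6).** Let $S_u$ be centred and $1$-dependent with $\mathbb V[\sum S_u]=1$, and let $2<r\le3$. The Kolmogorov distance from $\sum S_u$ to $\mathcal N(0,1)$ is at most $C\sum\mathbb E|S_u|^r$.
- **Efron–Stein (Steele, 1986).** A function of independent unit-variance variables that is $\ell_t$-Lipschitz in its $t$-th argument has variance at most $\sum\ell_t^2$.

## S.1 Dyadic Linked-Block Machinery

### S.1.1 Approximants, blocks and boxes

**Approximants.** For $j\ge0$, put $W_{i,j}:=W_i^{(2^j)}$ in branch (i). In branches (ii) and (iii), use the resampling construction of Hörmann and Kokoszka (2010). Give each date $i$ its own independent copy $\mathcal E^i$ of the base, and count that copy as part of the innovation of date $i$. Let $W_{i,j}$ be $\Psi_i$ evaluated at the sequence that equals $\mathcal E$ on $I(i,2^j)$ and $\mathcal E^i$ elsewhere. The pairs $(W_{i,j},W_i^{(2^j)})$ and $(W_i,W_i^{(2^j)})$ have the same law, so in these two branches
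$$
W_{i,j}\overset d=W_i,\qquad\|W_i-W_{i,j}\|_2\le2\nu_{2^j}.\tag{S.1}
$$
Write $W_{\mathbf i,j}:=(W_{i_1,j},\ldots,W_{i_k,j})$ and $D_{\mathbf i,j}:=\varphi(W_{\mathbf i})-\varphi(W_{\mathbf i,j})$.

**Blocks.** Let $J:=\lfloor\log_2n\rfloor$. For $0\le j\le J$, the level-$j$ blocks are $((u-1)2^j,u2^j]\cap[n]$, with labels $1\le u\le N_j:=\lceil n2^{-j}\rceil\le2n2^{-j}$. Two blocks of one level are *linked* if their labels differ by at most one.

For a level-$j$ block $B$, let $\mathcal H_B$ be generated by the innovations with dates in $\bigcup_{i\in B}I(i,2^j)$. Then $W_{i,l}$ is $\mathcal H_B$-measurable for $i\in B$ and $l\le j$. Unlinked blocks involve disjoint sets of innovations.

**Boxes.** A level-$j$ box is a product $\mathbf B=B_1\times\cdots\times B_k$ of level-$j$ blocks. Sums over a box include only tuples of distinct dates. A box is *generic* if no two of its sides are linked. This is a blockwise version of the generic tuples of Tsyawo (2026).

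Let $\mathcal G_j$ be the union of the generic level-$j$ boxes. Then $\mathcal I_n\supseteq\mathcal G_0\supseteq\cdots\supseteq\mathcal G_J=\varnothing$. A tuple outside $\mathcal G_j$ has two dates less than $2^{j+1}$ apart. Consequently,
$$
\#(\mathcal I_n\setminus\mathcal G_0)\le Cn^{k-1},\qquad
\mathcal G_j\setminus\mathcal G_{j+1}\text{ is a union of at most }CN_j^{k-1}\text{ generic level-}j\text{ boxes.}\tag{S.2}
$$

**Rates.** Put $\beta_j:=\rho_{2^j}$ in branch (i), and $\beta_j:=2^{-\gamma j}\big(1+\sum_{l=0}^j2^{\gamma l}\rho_{2^l}\big)$ in the other branches. Monotonicity gives $2^{\gamma l}\rho_{2^l}\le2\sum_{2^{l-1}<m\le2^l}m^{\gamma-1}\rho_m$. Summing a geometric series when $\gamma<1$ yields, in every branch,
$$
1+\sum_{j=0}^J2^j\beta_j\le Cn\bar\rho_n.\tag{S.3}
$$

### S.1.2 Perturbation of a box

The first lemma converts first-moment bounds at all scales into a bound on every moment.

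**Lemma S.1 (Multiscale moment inequality).** *Let $0<\alpha<1$, $r\ge1$ and $p>0$, and let $\mathbf B$ be a product of $q\ge1$ level-$j$ blocks. For $\mathbf i\in\mathbf B$ and $0\le l\le j$, let $\xi_{\mathbf i,l}\in[0,1]$ be a function of $W^*_{\mathbf i,l}$ with $\mathbb E\xi_{\mathbf i,l}\le p\,2^{\alpha(j-l)}$. Then*
$$
\Big\|2^{-jq}\sum_{\mathbf i\in\mathbf B}\min_{l\le j}\xi_{\mathbf i,l}\Big\|_r\le C(r,\alpha)\,(p+2^{-\alpha j}).
$$

*Proof.* Enlarge $r$ so that $r\ge2$ and $\alpha<1-1/r$. Treat blocks as full dyadic intervals, with $\xi=0$ on absent tuples. For a level-$l$ sub-box $\mathbf A$ of $\mathbf B$, set
$$
Y_{\mathbf A}:=2^{-lq}\sum_{\mathbf i\in\mathbf A}\min_{l'\le l}\xi_{\mathbf i,l'},\qquad z_l:=2^{-\alpha(j-l)}\max_{\mathbf A}\|Y_{\mathbf A}\|_r .
$$
Then $Y_{\mathbf A}\le1$ and $\mathbb EY_{\mathbf A}\le p\,2^{\alpha(j-l)}$.

Let $K=2^s$ with $s\ge1$, and let $l\ge s$. The variable $Y_{\mathbf A}$ is at most the average of $Y_{\mathbf A'}$ over the level-$(l-s)$ sub-boxes $\mathbf A'$ of $\mathbf A$. Index these by $u\in\{0,\ldots,K-1\}^q$. Following the averaging idea of Hoeffding (1963), group them by the parity of $u_1$ and by the residues of $u_a-u_1$ modulo $K$.

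Each group has $K/2$ members, and two members differ by at least two in every coordinate. Since different coordinates use independent copies of the process, the $Y_{\mathbf A'}$ in a group are independent. Rosenthal's inequality within groups and Minkowski's inequality across groups give
$$
z_l\le C_rK^\alpha p+2C_rK^{\alpha+1/r-1}z_{l-s}.
$$
Choose $s=s(r,\alpha)$ so that the coefficient of $z_{l-s}$ is at most $1/2$. For $l<s$ one has $z_l\le K^\alpha2^{-\alpha j}$. Iteration gives $z_j\le2C_rK^\alpha p+K^\alpha2^{-\alpha j}$. ∎

**Proposition S.1 (Box perturbation).** *For every level-$j$ box $\mathbf B$,*
$$
\Big\|\sum_{\mathbf i\in\mathbf B}|D^*_{\mathbf i,j}|\Big\|_2\le C2^{jk}\beta_j.\tag{S.4}
$$
*If $\mathbf B$ is generic, then also*
$$
\mathbb E\sum_{\mathbf i\in\mathbf B}|D_{\mathbf i,j}|\le C2^{jk}\beta_j.\tag{S.5}
$$

*Proof.* In branch (i), both bounds follow from Minkowski's inequality.

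In the other branches, the starred case and the generic case are treated together, with stars suppressed. In both cases the $k$ families $\{W_{i,l}:i\in B_a,\ l\le j\}$, $a\in[k]$, are independent, so Lemma S.1 applies to them. Let $\alpha:=\gamma$ in branch (ii) and $\alpha:=3\gamma/2$ in branch (iii). Define
$$
\epsilon_0:=2^{-\alpha j}\Big(1+\sum_{l\le j}2^{\alpha l}\nu_{2^l}\Big),\qquad
\Delta_i:=\epsilon_0+\max_{l\le j}2^{-\alpha(j-l)}|W_i-W_{i,l}|,\qquad
\lambda_l:=2^{1+\alpha(j-l)}.
$$
By (S.1), $\|\Delta_i\|_2\le3\epsilon_0$. If $\Delta_i\le\epsilon$, the points $W_i$, $W_{i,j}$ and $W_{i,l}$ are at mutual distances below $\lambda_l\epsilon$. Hence, whenever $\max_a\Delta_{i_a}\le\epsilon$ and $l\le j$,
$$
|D_{\mathbf i,j}|\le\omega(W_{i_1,j},W_{i_2,l},\ldots,W_{i_k,l};\lambda_l\epsilon)
\quad\text{and}\quad
|D_{\mathbf i,j}|\le\omega(W_{\mathbf i,l};\lambda_l\epsilon).\tag{S.6}
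$$

*Branch (ii).* Here $\epsilon_0=\beta_j$. Charge each tuple to a position at which $\Delta_{i_a}$ is largest. This is in the spirit of the bound of inversions by displacements in Diaconis and Graham (1977). The positions play identical roles, so consider the tuples charged to the first. For $i\in B_1$, let
$$
Y_i(x,\epsilon):=2^{-j(k-1)}\sum_{\mathbf i\in\mathbf B:\,i_1=i}\ \min_{l\le j}\omega(x,W_{i_2,l},\ldots,W_{i_k,l};\lambda_l\epsilon).
$$
By (S.6), these tuples contribute at most $2^{j(k-1)}\sum_{i\in B_1}Y_i(W_{i,j},\Delta_i)$. Apply Lemma S.1 with $q=k-1$, $\xi=\omega/(2L)$ and $p=\epsilon$. Its hypothesis follows from (S.1) and branch (ii). Therefore
$$
\|Y_i(x,\epsilon)\|_4\le C\epsilon\qquad\text{for all }x\text{ and all }\epsilon\ge\epsilon_0 .
$$

In the starred case, $(W_{i,j},\Delta_i)$ is independent of the random function $Y_i$. Thus $\|Y_i(W_{i,j},\Delta_i)\|_2\le C\|\Delta_i\|_2\le C\epsilon_0$, which proves (S.4).

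In the generic case, $W_{i,j}$ is still independent of $Y_i$, although $\Delta_i$ need not be. Since $Y_i$ is non-decreasing in $\epsilon$, the inequalities of Hölder and Chebyshev give
$$
\mathbb EY_i(W_{i,j},\Delta_i)\le\sum_{s\ge0}\|Y_i(W_{i,j},2^{s+1}\epsilon_0)\|_4\,\mathbb P(\Delta_i\ge2^s\epsilon_0)^{3/4}\le C\epsilon_0\sum_{s\ge0}2^{-s/2}.
$$
This proves (S.5).

*Branch (iii).* Put $\epsilon_1:=\epsilon_0^{2/3}$, so that $2^{-\alpha j}\le\epsilon_1\le\beta_j$. Let
$$
Y(\epsilon):=2^{-jk}\sum_{\mathbf i\in\mathbf B}\min_{l\le j}\omega(W_{\mathbf i,l};\lambda_l\epsilon),\qquad
A:=2^{-j}\sum_{a=1}^k\sum_{i\in B_a}\Delta_i^2,\qquad
\hat\epsilon:=\max(\epsilon_1,A^{1/3}).
$$
Lemma S.1 gives $\|Y(\epsilon)\|_{12}\le C\epsilon$ for $\epsilon\ge\epsilon_1$. Also $\mathbb EA\le9k\epsilon_1^3$, so $\|\hat\epsilon\|_3\le C\epsilon_1$.

At most $2^{jk}A/\hat\epsilon^2\le2^{jk}\hat\epsilon$ tuples have $\max_a\Delta_{i_a}>\hat\epsilon$. By (S.6), it follows that $2^{-jk}\sum_{\mathbf B}|D_{\mathbf i,j}|\le Y(\hat\epsilon)+2L\hat\epsilon$. Finally,
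$$
\|Y(\hat\epsilon)\|_2\le\sum_{s\ge0}\|Y(2^{s+1}\epsilon_1)\|_{12}\,\mathbb P(\hat\epsilon\ge2^s\epsilon_1)^{5/12}\le C\epsilon_1\sum_{s\ge0}2^{-s/4}.
$$
This proves both bounds. ∎

**Remark S.1.** The proof also applies to non-symmetric kernels that vary with $\mathbf i$. The constants must be uniform, and the bound in branch (ii) must hold whichever argument is frozen.

### S.1.3 The Hoeffding remainder

Let $V_i:=(W_i,W_{i,0},\ldots,W_{i,J})$, and let $f_{\mathbf i}$ be a function of $V_{\mathbf i}$. Define $\Pi_af_{\mathbf i}:=g(V_{i_a})-\mathbb Ef^*_{\mathbf i}$, where $g(v)$ is the mean of $f^*_{\mathbf i}$ with its $a$-th argument frozen at $v$. Set
$$
\mathcal Rf_{\mathbf i}:=f_{\mathbf i}-\mathbb Ef^*_{\mathbf i}-\sum_{a=1}^k\Pi_af_{\mathbf i}.
$$
The operator $\mathcal R$ is linear. By symmetry of $\varphi$, $\mathcal P(n,k)R_n=\sum_{\mathcal I_n}\mathcal R\varphi(W_{\mathbf i})$.

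Let $S$ be a set of tuples and let $|c_{\mathbf i}|\le1$ be constants. The sum $\sum_Sc_{\mathbf i}\Pi_af_{\mathbf i}$ has the law of the centred conditional expectation of $\sum_Sc_{\mathbf i}f^*_{\mathbf i}$ given the $a$-th copy of the process. Hence
$$
\Big\|\sum_Sc_{\mathbf i}\Pi_af_{\mathbf i}\Big\|_2\le\Big\|\sum_S|f^*_{\mathbf i}|\Big\|_2.\tag{S.7}
$$

**Proof of (3.1).** Put $F_{\mathbf i,0}:=\varphi(W_{\mathbf i,0})$, and $F_{\mathbf i,j}:=\varphi(W_{\mathbf i,j})-\varphi(W_{\mathbf i,j-1})$ for $j\ge1$. Telescope each tuple up to the last level at which it is generic:
$$
\mathcal P(n,k)R_n=\sum_{\mathcal I_n\setminus\mathcal G_0}\mathcal R\varphi(W_{\mathbf i})
+\sum_{j<J}\ \sum_{\mathcal G_j\setminus\mathcal G_{j+1}}\mathcal RD_{\mathbf i,j}
+\sum_{j<J}\ \sum_{\mathcal G_j}\mathcal RF_{\mathbf i,j}.
$$

*Step 1 (collision terms).* By (S.2), the first sum has $L_1$ norm at most $Cn^{k-1}$. By (S.2), (S.4), (S.5) and (S.7), the $j$-th term of the second sum has $L_1$ norm at most $CN_j^{k-1}2^{jk}\beta_j\le Cn^{k-1}2^j\beta_j$.

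*Step 2 (one generic box).* For a generic level-$j$ box, put $Z_{\mathbf B}:=\sum_{\mathbf B}\mathcal RF_{\mathbf i,j}$. This variable is measurable with respect to the independent fields $\mathcal H_{B_1},\ldots,\mathcal H_{B_k}$. It follows that $\mathbb E[Z_{\mathbf B}\mid\mathcal H_{B_a}]=0$ for every $a$, and that $\sum_{\mathbf B}F_{\mathbf i,j}$ has the law of its starred version.

For $j\ge1$, $F_{\mathbf i,j}=D_{\mathbf i,j-1}-D_{\mathbf i,j}$, and $\mathbf B$ is a union of at most $2^k$ boxes of level $j-1$. For $j=0$, $F_{\mathbf i,0}=\varphi(W_{\mathbf i})-D_{\mathbf i,0}$. With $\beta_{-1}:=1$, the bounds (S.4) and (S.7) give $\|Z_{\mathbf B}\|_2\le C2^{jk}(\beta_j+\beta_{j-1})$.

*Step 3 (orthogonality).* Let $\mathbf B$ and $\mathbf B'$ be generic level-$j$ boxes. Suppose that no side of $\mathbf B$, except possibly $B_a$, is linked to a side of $\mathbf B'$. The other sides of $\mathbf B$ are then jointly independent of $\mathcal H_{B_a}$ and $Z_{\mathbf B'}$. Therefore $\mathbb E[Z_{\mathbf B}\mid\mathcal H_{B_a},Z_{\mathbf B'}]=0$, and the two variables are orthogonal.

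Every remaining pair has two sides of $\mathbf B$ linked to sides of $\mathbf B'$. There are at most $CN_j^{2k-2}$ such pairs. Hence
$$
\Big\|\sum_{\mathcal G_j}\mathcal RF_{\mathbf i,j}\Big\|_2\le CN_j^{k-1}2^{jk}(\beta_j+\beta_{j-1})\le Cn^{k-1}2^j(\beta_j+\beta_{j-1}).
$$

*Step 4 (assembly).* Sum over $j$, divide by $\mathcal P(n,k)\ge n^k/C$, and apply (S.3). ∎

## S.2 Proofs for the Limit Theory

### S.2.1 Approximation of the projection

Let $X_i^{[j]}:=\mathbb E[X_i\mid\mathcal H_B]$, where $B$ is the level-$j$ block that contains $i$.

**Lemma S.2.** *For all constants $|c_i|\le1$ and all $0\le j\le J$,*
$$
\Big\|\sum_{i=1}^nc_i(X_i-X_i^{[j]})\Big\|_2\le C\sqrt n\sum_{l=j}^J2^{l/2}\beta_l .
$$

*Proof.* For a level-$l$ block $B$, put $T_B:=\sum_{i\in B}c_i(X_i-X_i^{[l]})$. The sum $\sum_{i\in B}c_iX_i$ differs from an $\mathcal H_B$-measurable variable by
$$
\frac1{\mathcal P(n-1,k-1)}\sum_{\mathbf i\in\mathcal I_n:\,i_1\in B}c_{i_1}\Pi_1D_{\mathbf i,l}.
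$$
This sum runs over $N_l^{k-1}$ boxes. Conditional expectation is the best $L_2$ approximation, so (S.4) and (S.7) give $\|T_B\|_2\le C2^l\beta_l$.

For a level-$(l+1)$ block $B'$,
$$
\sum_{i\in B'}c_i(X_i^{[l+1]}-X_i^{[l]})=\mathbb E\Big[\sum_{B\subseteq B'}T_B\ \Big|\ \mathcal H_{B'}\Big].
$$
These variables are centred and $1$-dependent in the label of $B'$. Their sum therefore has norm at most $CN_{l+1}^{1/2}2^l\beta_l\le C\sqrt n\,2^{l/2}\beta_l$.

There are at most two blocks of level $J$, so $\|\sum_ic_i(X_i-X_i^{[J]})\|_2\le C\sqrt n\,2^{J/2}\beta_J$. Adding the bounds for $l=j,\ldots,J-1$ to this one proves the lemma. ∎

### S.2.2 Proof of Theorem 1′

Put $b_l:=2^{l/2}\rho_{2^l}$ and $\delta:=\gamma-1/2>0$. By monotonicity, $(\mathrm R_b)$ is equivalent to $\sum b_l<\infty$. Likewise, $(\mathrm R_c)$ is equivalent to $\sum_{j\le l\le Kj}b_l\to0$ for one, and then for every, $K>1$. In all branches,
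$$
2^{j/2}\beta_j\le2^{-\delta j}+\sum_{l\le j}2^{-\delta(j-l)}b_l.\tag{S.8}
$$

**Part (a).** This follows from (3.1), because $\bar\rho_n=o(n^{-1/2})$.

**Part (b).** By (S.8), $\sum_j2^{j/2}\beta_j<\infty$. The variables $X_i^{[0]}$ are centred, $1$-dependent and bounded in $L_2$. Lemma S.2 with $j=0$ gives
$$
\Big\|\sum_ic_iX_i\Big\|_2\le C\sqrt n\qquad\text{for all }|c_i|\le1.\tag{S.9}
$$
Together with part (a), this proves (b).

**Part (c), first case.** Assume without loss of generality that $r\le3$. Take $j:=\lfloor\vartheta J\rfloor$ with $0<\vartheta<(r-2)/(2r-2)$. The $b_l$ are bounded, so (S.8) and $(\mathrm R_c)$ give
$$
\sum_{l=j}^J2^{l/2}\beta_l\le C2^{-\delta j/2}+C\sum_{j/2\le l\le J}b_l\to0 .
$$
For level-$j$ blocks, put $S_B:=n^{-1/2}\sum_{i\in B}X_i^{[j]}$. By Lemma S.2, $\sum_BS_B-n^{-1/2}\sum_iX_i\to0$ in $L_2$. In particular, $\sum_BS_B$ has standard deviation $\sigma_n+o(1)$.

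The $S_B$ are centred and $1$-dependent, and
$$
\sum_B\mathbb E|S_B|^r\le Cn^{1-r/2}2^{j(r-1)}\to0 .
$$
The Chen–Shao inequality, $\liminf\sigma_n>0$ and part (a) give the claim.

**Part (c), second case.** Fix $\epsilon>0$. For $i$ in a level-$j$ block $B$, let $Y_i$ be the centred version of $\mathbb E[X_i\mathbf 1\{|X_i|\le M\}\mid\mathcal H_B]$. By $1$-dependence of the block sums,
$$
\Big\|\sum_ic_i(X_i^{[j]}-Y_i)\Big\|_2\le C\sqrt{n2^j}\,\sup_{n,i}\|X_i\mathbf 1\{|X_i|>M\}\|_2 .
$$
Choose $j$ by Lemma S.2 and then $M$ by uniform integrability, both independent of $n$, so that for large $n$
$$
\Big\|\sum_ic_i(X_i-Y_i)\Big\|_2\le\epsilon\sqrt n\qquad\text{for all }|c_i|\le1.\tag{S.10}
$$
The block sums of the $Y_i$ are uniformly bounded. For $\epsilon<\liminf\sigma_n$, the Chen–Shao inequality shows that the standardised $\sum_iY_i$ is asymptotically normal. Let $\epsilon\to0$ and apply part (a). ∎

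## S.3 Proofs for Sharpness

This section proves Theorem 2. A variable is called *fresh* if it is an additional independent component of the innovation of its own date.

### S.3.1 Slow signs

Given $N\ge1$, attach an independent uniform mark and an independent fair sign to every date. Let $\xi_i$ be the sign at the date with the largest mark in $[i-N,i+N]$. This is a stationary sequence of fair signs, and $\xi_i$ depends only on the window $I(i,2N)$.

If the largest mark in $[1-N,2N]$ lies in $[0,N+1]$, then $\xi_1=\cdots=\xi_N$. This event has probability at least $1/3$. For integers $n_1<n_2<\cdots$, let $(\xi_{r,i})_i$, $r\ge1$, be independent sequences of this kind with $N=n_r$.

### S.3.2 Part (a)

If $(\mathrm R_a)$ fails, there is $c>0$ such that $\nu_{2n}\ge cn^{-1/2}$ for infinitely many $n$. Choose the $n_r$ among these. Define integers $d_r$ by $2^{-d_r}\le\nu_{2n_r}<2^{1-d_r}$, and let $n_r$ grow so fast that $d_1\ge2$ and $d_r\ge d_{r-1}+2r$. Then
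$$
\sum_{r:\,2n_r>m}2^{-d_r}\le2\nu_m.\tag{S.11}
$$

*Lipschitz kernel.* Let $W_i:=\sum_r2^{-d_r}\xi_{r,i}$. By (S.11), its NED coefficients are $O(\nu_m)$. For points $w,w'$ with sign sequences $\xi,\xi'$, put $\varphi(w,w'):=\sum_r2^{-d_r}\xi_r\xi_r'$.

If the signs of $w$ and $\tilde w$ first differ at $r$, then $|w-\tilde w|\ge2^{-d_r}$, while the kernel changes by at most $4\cdot2^{-d_r}$. Thus $\varphi$ is Lipschitz, and it extends to a bounded symmetric Lipschitz function on $\mathbb R^2$.

Here $\theta_n=0$ and $X_i=0$. With $\bar\xi_r$ the sample mean of the $r$-th sign sequence,
$$
R_n=\sum_r2^{-d_r}\,\frac{n\bar\xi_r^2-1}{n-1}.
$$
At $n=n_r$, this is at least $\frac c2n_r^{-1/2}-(n_r-1)^{-1}$ with probability at least $1/3$.

*Kendall's kernel.* Let $A_i\in[0,1]$ have binary digit $(1+\xi_{r,i})/2$ in place $d_r$ for each $r$, and fresh fair digits elsewhere. Obtain $A_i'$ by flipping the digits in the places $d_r$. Then $W_i:=(A_i,A_i')$ has uniform marginals, and its NED coefficients are $O(\nu_m)$ by (S.11).

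Almost surely, the kernel equals $-1$ if the two expansions first differ in one of the places $d_r$, and it equals $1$ otherwise. An independent uniform variable first differs from a given point in place $d_r$ with probability $2^{-d_r}$. Hence $X_i=0$ and
$$
R_n=2\sum_r(2^{-d_r}-P_r),
$$
where $P_r$ is the proportion of sample pairs that first differ in place $d_r$. Take $n=n_r$ and split this series into three parts.

- The terms $r'<r$ form the Hoeffding remainder of a bounded kernel of the first $d_{r-1}$ digits. These digits depend only on $I(i,2n_{r-1})$. By (3.1) in branch (i), this part has $L_1$ norm $O(1/n_r)$, with a constant determined by $n_1,\ldots,n_{r-1}$. It is $o(n_r^{-1/2})$ if $n_r$ grows fast enough.
- For $r'>r$, a pair counted in $P_{r'}$ agrees in $d_{r'}-r'$ fresh digits. So $\mathbb EP_{r'}\le2^{r'-d_{r'}}\le2^{-r'}2^{-d_r}$, and these terms total $o_p(2^{-d_r})$.
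- With probability at least $1/3$, $P_r=0$. The $r$-th term then equals $2^{1-d_r}\ge cn_r^{-1/2}$.

Thus $R_n$ is not $o_p(n^{-1/2})$. ∎

### S.3.3 Parts (b) and (c)

Replacing $\nu_m$ by $\min(\nu_m,m^{-1/2})$ replaces $b_l$ by $\min(b_l,1)$. This preserves the failure of $(\mathrm R_b)$ and of $(\mathrm R_c)$. Assume therefore that $\nu_m\le m^{-1/2}$.

**Embedding.** Let $s_i$ be a centred stationary function of an i.i.d. base, with $|s_i|\le1/2$ and NED coefficients $O(\nu_m)$. Let $A_i$ be fresh and uniform on $[-1,1]$. Generate $A_i'$ from the density $(1+s_iA_iy)/2$ on $[-1,1]$ by applying its quantile function to a fresh uniform variable. That quantile is $1$-Lipschitz in $s_i$. Hence the NED coefficients of $W_i:=(A_i,A_i')$ are at most those of $s_i$.

Given the base of $s$, the $W_i$ are independent with densities $(1+s_ixy)/4$. Unconditionally, each $W_i$ is uniform on $[-1,1]^2$. Consider Kendall's kernel and the kernel $xy+x'y'$, the latter with its coordinates clipped to $[-1,1]$. Both have $\theta_n=0$ and $X_i=A_iA_i'$.

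The conditional mean of $X_i$ is $s_i/9$, and its conditional second moment is $1/9$. Consequently,
$$
\sum_{i\le n}X_i=\frac19\sum_{i\le n}s_i+M_n,\qquad\frac n{10}\le\mathbb EM_n^2\le\frac n9,\tag{S.12}
$$
where $M_n$ is conditionally centred. In particular $\sigma_n^2\ge1/10$. By (3.1), $R_n=O_p(n^{-1/2})$.

**Weights.** Let $1\le p\le q\le\infty$. Put $c_l:=\nu_{2^{l+2}}-\nu_{2^{l+3}}$ for $p\le l<q$, and $c_q:=\nu_{2^{q+2}}$ if $q<\infty$. Let $a_t:=2^{-l/2}c_l$ when $2^{l-1}<t\le2^l$ and $p\le l\le q$, and let $a_t:=0$ otherwise.

For $p\le l\le q$ one has $\sum_{l'\ge l}c_{l'}=\nu_{2^{l+2}}$. This gives the first bound below, and interchanging sums gives the second:
$$
\sum_{t>m/4}a_t^2\le\nu_m^2,\qquad\sum_ta_t=\frac12\sum_l2^{l/2}c_l\ge\frac1{14}\sum_{l=p}^qb_{l+2}.\tag{S.13}
$$

**Part (b).** Take $p=1$ and $q=\infty$, so that $\sum a_t=\infty$. Let $G_i:=\sum_ta_tZ_{i-t}$ with i.i.d. standard normal $Z_t$, and put $s_i:=\frac12\sin G_i$. By (S.13), the NED coefficients of $s_i$ are at most $\nu_m$.

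The autocovariances $\Gamma_\ell$ of $G$ are non-negative, tend to zero and are not summable. So $v_n:=\mathbb V[\sum_{i\le n}G_i]$ satisfies $v_n/n\to\infty$. The process $\sin G_i-e^{-\Gamma_0/2}G_i$ has autocovariances $e^{-\Gamma_0}(\sinh\Gamma_\ell-\Gamma_\ell)=O(\Gamma_\ell^3)$. Its partial sums therefore have variance $o(v_n)$.

By (S.12), $v_n^{-1/2}\sum_iX_i$ has a non-degenerate normal limit. Since $R_n=O_p(n^{-1/2})$, the sequence $\sqrt n\,U_{n,2}$ is not tight. ∎

**Part (c).** The construction uses rare shocks that carry a fixed share of the variance but seldom appear in the sample.

*Step 1 (weights).* If $(\mathrm R_c)$ fails, $\sum_{l=4j}^{5j}b_{l+2}$ is bounded away from zero along some $j_1<j_2<\cdots$. Below, "by sparsity" marks a requirement that is met by passing to a sufficiently fast subsequence.

Put $m_r:=2^{5j_r}$. Normalise the weights with $p=4j_r$ and $q=5j_r$ to obtain a probability vector $a^{(r)}$ on $(2^{4j_r-1},m_r]$. Each value occurs at least $2^{4j_r-1}$ times. So both $\max_ta_t^{(r)}$ and $\sum_t(a_t^{(r)})^2$ are at most $2^{1-4j_r}$.

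By sparsity, $2^{1-4j_{r+1}}\le2^{-r}\nu_{4m_r}^2$. Given $m$, apply (S.13) to the first $r$ with $4m_r>m$, and this last bound to all later $r$. The result is
$$
\sum_r\sum_{t>m/4}(a_t^{(r)})^2\le C\nu_m^2.\tag{S.14}
$$

*Step 2 (process).* For each even $r$, write $a=a^{(r)}$ and $a'=a^{(r+1)}$, and set
$$
n_r:=2^{6j_r},\qquad H_r:=2^{7j_r/2},\qquad u_r:=2^{1-j_r/2}.
$$
Let the $Z_{r,t}$ be independent, equal to $\pm H_r$ with probability $H_r^{-2}/2$ each, and zero otherwise. Let $g_{r,i}$ be $\sum_ta_tZ_{r,i-t}$ clipped to $[-u_r,u_r]$. Define
$$
s_{r,i}:=g_{r,i}-\sum_ta_t'\,g_{r,i-t},\qquad s_i:=\sum_{r\text{ even}}s_{r,i}.
$$
All of these variables are centred by symmetry, and $|s_i|\le1/2$ by sparsity.

The variable $s_{r,i}$ is Lipschitz in $Z_{r,i-t}$ with constant $a_t+(a*a')_t$. By sparsity, the support of $a'$ lies beyond $n_r+m_r$, and hence beyond the support of $a$. Jensen's inequality then gives $\sum_{t>m/2}(a*a')_t^2\le\sum_{t>m/4}(a_t')^2$.

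Apply the Efron–Stein inequality conditionally on the window $I(i,m)$, and add over the independent components. The squared NED error of $s_i$ is at most twice the left side of (S.14). The embedding therefore applies.

*Step 3 (remainder).* The NED error is $O(m^{-1/2})$ for all $m$. For $m\ge4m_r$, only the vectors $a^{(r')}$ with $r'>r$ contribute, so the error is at most $1/n_r$ by sparsity. Using these coefficients in (3.1) gives
$$
\mathbb E|R_{n_r}|\le C\big(n_r^{-\gamma}m_r^{\gamma-1/2}+n_r^{-1}\big)=o(n_r^{-1/2}).
$$

*Step 4 (variance).* The Lipschitz constants of $s_{r,i}$ sum to $2$. The Efron–Stein inequality thus gives $\mathbb V[\sum_{i\le n}s_{r,i}]\le4n$.

Because $\sum_ta'_t=1$, the partial sums of each earlier component telescope and are bounded uniformly in $n$. At $n=n_r$, the later components contribute at most $2n_r\sum_{r'>r}u_{r'}$. By sparsity, both contributions are at most $\sqrt{n_r}$. By (S.12), $\sigma_{n_r}=O(1)$.

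*Step 5 (rare shocks).* Let $E_r$ be the event that exactly one of the $Z_{r,t}$ with $-m_r<t\le n_r$ is non-zero, and that its date lies in $[1,n_r-m_r]$. Then $\mathbb P(E_r)\sim n_rH_r^{-2}\to0$.

Since $H_r\max_ta_t\le u_r$, no clipping occurs in $g_{r,1},\ldots,g_{r,n_r}$ on $E_r$. Thus $|\sum_{i=1}^{n_r}g_{r,i}|=H_r$ on that event. Every other term of $\sum_{i=1}^{n_r}s_i$ is centred and independent of these $Z_{r,t}$. By (S.12) and the conditional Jensen inequality,
$$
\mathbb E\Big[\Big(\sum_{i=1}^{n_r}X_i\Big)^2\mathbf 1_{E_r}\Big]\ge\frac{H_r^2}{81}\,\mathbb P(E_r)\sim\frac{n_r}{81}.
$$
The variables $(n_r\sigma_{n_r}^2)^{-1/2}\sum_{i\le n_r}X_i$ therefore have second moment one, but their squares are not uniformly integrable. They cannot converge in law to $\mathcal N(0,1)$. Step 3 transfers this conclusion to the $U$-statistic. ∎

### S.3.4 Part (d)

Choose $n_r$ so that $a_r:=\nu_{2n_r}^{2/3}$ satisfies $a_1\le1$, $a_{r+1}\le a_r/2$ and $\sqrt{n_r}\,a_r\to\infty$. Let $Z_i$ be fresh and uniform on $(0,1)$. Put $W_i:=\xi_{r,i}Z_i$ if $Z_i\in(a_r/2,a_r]$ for some $r$. Otherwise let $W_i$ be $Z_i$ times a fresh fair sign.

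Then $W_i$ is uniform on $(-1,1)$, and its squared NED error is at most $\sum_{r:\,2n_r>m}a_r^3\le2\nu_m^2$. The kernel $\{\operatorname{sign}(w)+\operatorname{sign}(w')\}/2$ lies in branch (iii). It has $\theta_n=0$ and $U_{n,2}=n^{-1}\sum_i\operatorname{sign}(W_i)$.

At $n=n_r$, the dates with $Z_i\in(a_r/2,a_r]$ contribute at least $a_r/4$ in absolute value with probability at least $1/3-o(1)$. Given $(Z_i)$, the other dates contribute an independent symmetric variable. Hence $\mathbb P(|U_{n_r,2}|\ge a_r/4)\ge1/6-o(1)$, which proves the claim. ∎

## S.4 Proofs for Feasible Inference

### S.4.1 Plug-in error

Put $\chi_{\mathbf p}(x,w):=\varphi(x,w)-\mathbb E\varphi(x,W^*_{\mathbf p})$. Let $e_i$ be the average of $\chi_{\mathbf p}(W_i,W_{\mathbf p})$ over all $\mathbf p$ with $(i,\mathbf p)\in\mathcal I_n$. Then
$$
\hat X_{n,i}-X_i=e_i-(U_{n,k}-\theta).
$$

**Lemma S.3.** *$n^{-1}\sum_i\mathbb Ee_i^2\le C\bar\rho_n$.*

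*Proof.* Expand $e_i^2$ as a double sum over $\mathbf p$ and $\mathbf q$. There are $O(n^{2k-2})$ triples $(i,\mathbf p,\mathbf q)$ in which $\mathbf p$ and $\mathbf q$ share a date, and each term has bounded expectation. The other terms are indexed by tuples $\mathbf i=(i,\mathbf p,\mathbf q)$ of $2k-1$ distinct dates. They equal $\psi_{\mathbf i}(W_{\mathbf i})$, where
$$
\psi_{\mathbf i}(x,w,w'):=\chi_{\mathbf p}(x,w)\,\chi_{\mathbf q}(x,w').
$$
Use the boxes of Section S.1 with order $2k-1$. By (S.2) and (S.3), it suffices to show that, for every generic level-$j$ box,
$$
\Big|\sum_{\mathbf B}\mathbb E\psi_{\mathbf i}(W_{\mathbf i})\Big|\le C2^{j(2k-1)}\beta_j.\tag{S.15}
$$

In branch (i), replace every observation by its level-$j$ approximant, including those inside the expectations that define $\chi$. Each factor changes by at most $C\beta_j$ in $L_2$. The new factors are conditionally independent and centred given $W_{i,j}$, so their product has mean zero. The Cauchy–Schwarz inequality gives (S.15).

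In branches (ii) and (iii), (S.1) and genericity give $\mathbb E\psi_{\mathbf i}(W_{\mathbf i,j})=\mathbb E\psi_{\mathbf i}(W^*_{\mathbf i})=0$. Moreover $|\chi_{\mathbf p}|\le2L$, and the oscillation of $\chi_{\mathbf p}$ at $(x,w)$ is at most $\omega(x,w;\epsilon)+\mathbb E\,\omega(x,W^*_{\mathbf p};\epsilon)$. So $\psi_{\mathbf i}$ satisfies the same branch as $\varphi$ with a uniform constant, and in branch (ii) it does so whichever argument is frozen. Remark S.1 and (S.5) give (S.15). ∎

### S.4.2 Proof of Theorem 3

The argument uses a Fourier representation of the weights, as in de Jong and Davidson (2000). Write $h=h_n$ and
$$
K_h(\lambda):=\frac1{2\pi}\sum_{\ell\in\mathbb Z}\kappa(\ell/h)e^{-\mathrm i\ell\lambda}.
$$
Assumption 3 gives $|K_h|\le Ch$. The function $K_h$ has the same Fourier coefficients as $h\sum_{s\in\mathbb Z}f(h(\lambda+2\pi s))$, so $\int_{-\pi}^\pi|K_h|\le\int|f|$.

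For $x\in\mathbb R^n$, let $I_x(\lambda):=n^{-1}|\sum_tx_te^{\mathrm it\lambda}|^2$, and define
$$
Q(x):=\int_{-\pi}^\pi K_hI_x,\qquad\mathsf N(x)^2:=\int_{-\pi}^\pi|K_h|I_x .
$$
Then $\hat\sigma_n^2=Q(\hat X)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$
\mathsf N(x)^2\le\frac{Ch}n\sum_tx_t^2,\qquad|Q(x)-Q(y)|\le\mathsf N(x-y)\{2\mathsf N(y)+\mathsf N(x-y)\}.
$$

*Feasible-to-oracle gap.* By (S.9) with sine and cosine weights, $\mathbb E\,\mathsf N(X)^2\le C$. By Lemma S.3, Theorem 1′(b) and $\bar\rho_n\ge1/n$, one has $\mathsf N(\hat X-X)^2=O_p(h\bar\rho_n)=o_p(1)$. Hence $\hat\sigma_n^2-Q(X)=o_p(1)$.

*Oracle term.* Take $Y$ from (S.10) with $\epsilon\le1$, and put $\tau_n^2:=n^{-1}\mathbb V[\sum_iY_i]$. Then $\mathbb E\,\mathsf N(X-Y)^2\le C\epsilon^2$. It follows that $\mathbb E|Q(X)-Q(Y)|\le C\epsilon$. By (S.9) and (S.10), also $|\sigma_n^2-\tau_n^2|\le C\epsilon$.

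The $Y_i$ are centred, bounded and $m$-dependent for a fixed $m$. Since $\kappa(\ell/h)\to1$ for $|\ell|\le m$, one has $\mathbb EQ(Y)-\tau_n^2\to0$. The covariance of $Y_sY_t$ and $Y_{s'}Y_{t'}$ vanishes unless both $s'$ and $t'$ lie within $2m$ of $\{s,t\}$. Therefore
$$
\mathbb V[Q(Y)]\le\frac{C_\epsilon}{n^2}\sum_{s,t}\Big|\kappa\Big(\frac{s-t}h\Big)\Big|\le\frac{C_\epsilon h}n\to0 .
$$
Thus $Q(Y)-\tau_n^2=o_p(1)$. Letting $\epsilon\to0$ gives $Q(X)-\sigma_n^2=o_p(1)$, which completes the proof. ∎
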